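# THE LIMITS OF USING CHOW PARAMETERS AS WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heuristic from the early 1960s guesses the weights of a Boolean threshold function from its degree-1 Fourier coefficients, or *Chow Parameters*. O'Donnell and Servedio showed that it achieves error $O(\epsilon)$ under the uniform distribution once the threshold and $O(\epsilon^{-576})$ "head" weights are left free. We determine how far their theorem can be improved. Our main result also covers nonlinear corrections to the heuristic:

> Leave the threshold and $k$ weights free. Obtain each other weight from its Chow Parameter by one function made of $d\le k$ convex or concave pieces. With the best choices for each target, the worst-case error is at least $\Omega(1/(d\sqrt k))$ and at most $\mathrm{polylog}(k)/(d\sqrt k)$.

For the uncorrected heuristic with a free threshold, we find the worst-case error up to constant factors. It is:

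(i) $\Theta(1/\sqrt k)$ with $k$ head weights, so the optimal exponent is 2;

(ii) $\Theta(\tau\log^{1/2}(1/\tau))$ when the head consists of the variables of influence above $\tau$;

(iii) $\Theta(\tau\log^{1/4}(1/\tau))$ when there is no head and all influences are at most $\tau$.

**Key words.** Chow Parameters, threshold functions, lower bounds, anticoncentration, Banzhaf index

## 1. Introduction.

We study the relation between two ways of describing a threshold function.

DEFINITION 1.1. *A* threshold function *is a map $f:\{-1,1\}^n\to\{-1,1\}$ of the form $\mathrm{sgn}(w_0+\sum_i w_ix_i)$. Its degree-1* Chow Parameters *are the numbers $\widehat f(i)=\mathbf E[f(x)x_i]$, and $|\widehat f(i)|$ is the* influence *of $x_i$.*

Unless we say otherwise, $x$ is uniform. We write $\mathrm{dist}(f,g)=\mathbf{Pr}[f(x)\ne g(x)]$ and set $\mathrm{sgn}(0)=1$.

Chow [2] proved that these numbers, together with $\mathbf E[f]$, determine $f$. They have the same signs and order as the weights, so it is tempting to use them, or a simple function of them, in place of the weights. We ask how much error this causes.

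**1.1. Background on Chow Parameters as weights.** The idea goes back to early work on threshold logic, surveyed by Winder [15]. Its counterpart in voting theory is Penrose's limit theorem, which says that in suitable large voting bodies power is nearly proportional to weight. That statement holds in some cases [10] and fails in others [11].

O'Donnell and Servedio [14] gave the first guarantee for all threshold functions, building on Matulef et al. [12]. It is one of the two ingredients of their algorithm for the Chow Parameters Problem. Their Theorem 7.1 and Corollary 7.2 show that $f$ is $O(\epsilon)$-close to a threshold function that gives weight $\widehat f(i)$ to every variable of influence below about $\epsilon^{288}$. This leaves $O(\epsilon^{-576})$ weights to be found. Their Theorem 7.4 tolerates Euclidean error of order $\epsilon^4$ in the Chow Parameters.

Diakonikolas and Servedio [5] used the theorem, with the same exponents, to approximate threshold functions by juntas. Bennett et al. [1] used related proportionality estimates to reconstruct voting rules from partial data. De et al. [3] found a faster reconstruction algorithm that avoids the theorem. We know of no earlier lower bound on the growth of the head as $\epsilon\to0$.

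**1.2. The heuristic as an approximation problem.** We measure the heuristic after its free weights have been set optimally.

DEFINITION 1.2. *For a* head *$H\subseteq[n]$ with* tail *$T=[n]\setminus H$, and for $\alpha\in\mathbb R^T$, let*
$$\mathrm{err}(f,H,\alpha)=\min_v\ \mathrm{dist}\Big(f,\ \mathrm{sgn}\Big(v_0+\sum_{i\in H}v_ix_i+\sum_{i\in T}\alpha_ix_i\Big)\Big).$$
*We write $\mathrm{err}(f,H)$ when $\alpha_i=\widehat f(i)$, and $\mathrm{err}_\psi(f,H)$ when $\alpha_i=\psi(\widehat f(i))$.*

DEFINITION 1.3. *A function $\psi:\mathbb R\to\mathbb R$ is a* $d$-piece rule *if $\mathbb R$ can be partitioned into at most $d$ intervals, on each of which $\psi$ is convex or concave. Continuity is not required.*

The identity is a 1-piece rule. Polynomials of degree $d+1$ and step functions with $d$ steps are $d$-piece rules.

**1.3. Our results.** Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

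MAIN THEOREM. *Let $1\le d\le k$ be integers.*

*(i) There is a threshold function $f$ on $O(k)$ variables such that $\mathrm{err}_\psi(f,H)\ge c/(d\sqrt k)$ for every $H$ with $|H|\le k$ and every $d$-piece rule $\psi$.*

*(ii) For every threshold function $f$ there are a head $H$ with $|H|\le k$ and a $d$-piece rule $\psi$, affine on each piece, such that $\mathrm{err}_\psi(f,H)\le C(\ln 3k)^C/(d\sqrt k)$.*

The lower bound holds even though $H$ and $\psi$ may be chosen with full knowledge of $f$. For the identity rule it is matched with no logarithmic loss:

THEOREM 1.4. *If $f$ is a threshold function and $H$ consists of $k\ge1$ variables of largest influence, then $\mathrm{err}(f,H)\le C/\sqrt k$.*

In [14] the head is selected by an influence cutoff $\tau$. At most $1/\tau^2$ variables exceed the cutoff, so Theorem 1.4 might suggest error $O(\tau)$. That guess is false.

THEOREM 1.5. *Let $f$ be a threshold function and let $0<\tau\le1/2$.*

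*(i) If all influences outside $H$ are at most $\tau$, then $\mathrm{err}(f,H)\le C\tau\ln^{1/2}(1/\tau)$.*

*(ii) If all influences are at most $\tau$, then $\mathrm{err}(f,\emptyset)\le C\tau\ln^{1/4}(1/\tau)$.*

*For every sufficiently small $\tau$, each bound is attained up to a constant factor. The example for (i) has $H=\{i:|\widehat f(i)|>\tau\}$.*

The upper bounds in Theorems 1.4 and 1.5 increase by at most $C\delta$ if the tail Chow Parameters are replaced by any vector within Euclidean distance $\delta$.

**1.4. Our approach.** Two different effects separate Chow Parameters from weights.

**First obstruction: ties.** A weight difference that only breaks ties can be arbitrarily small, yet it produces a definite difference in the Chow Parameters. Used as a weight, that difference overturns close votes that were not ties. We place such differences in $10d$ classes of variables. A good rule must then be flat within classes and steep between them, which takes more than $d$ pieces.

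**Second obstruction: a distant threshold.** When $f$ is very biased, $\widehat f(i)$ is roughly proportional to $\tanh(\lambda w_i)$ for some $\lambda$. Distortion at high quotas is familiar in voting theory [11, 4]. We tune it to get the exponent $1/4$. A head makes matters worse, because one restriction can distort the Chow Parameters while another suffers the error. This gives the exponent $1/2$.

**The matching upper bounds.** For the Main Theorem we group the weights into $d$ clusters. We show that on each cluster the Chow Parameters are nearly affine in the weights. Anticoncentration comes from Halász's inequality [8], whose use for approximating threshold functions is due to [5]. For Theorems 1.4 and 1.5 we combine Cramér's exponential tilting and Esseen's smoothing method (see [7]) with an influence bound of Keller and Klein [9].

**1.5. Consequences for the O'Donnell–Servedio method.** In Corollary 7.2 of [14], the optimal head size is $\Theta(1/\epsilon^2)$ and the optimal influence cutoff is $\Theta(\epsilon/\sqrt{\log(1/\epsilon)})$. Accuracy $\epsilon$ in the tail Chow Parameters suffices, in place of $\epsilon^4$.

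No correction with a bounded number of pieces lowers the exponent 2. If pieces and head weights are counted together, the least total $k+d$ that guarantees error $\epsilon$ is $\epsilon^{-2/3}$, up to a polylogarithmic factor.

These results concern the form of the approximator, and do not restrict other algorithms such as that of [3]. We do not know whether the logarithmic factor in the Main Theorem can be removed for growing $d$.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm, and $A\asymp B$ for $cB\le A\le CB$.

**2.1. Weights and Chow Parameters.** We represent a target as $f=\mathrm{sgn}(L)$, where the affine form $L$ does not vanish on the cube. The influence $|\widehat f(i)|$ equals the probability that flipping $x_i$ changes $f$. Every real function $g$ on the cube satisfies
$$\widehat g(i)-\widehat g(j)=\tfrac12\,\mathbf E\big[g|_{x_i=1,x_j=-1}-g|_{x_i=-1,x_j=1}\big].\tag{2.1}$$

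FACT 2.1. *In every representation, $w_i\ge w_j$ implies $\widehat f(i)\ge\widehat f(j)$. In some representation, $w_i<w_j$ holds exactly when $\widehat f(i)<\widehat f(j)$, and $w_i$ is positive, zero or negative according as $\widehat f(i)$ is.*

*Proof.* If $w_i\ge w_j$, the integrand of (2.1) for $f$ is nonnegative. This gives the first claim, and shows that $f$ is symmetric in variables with equal Chow Parameters. Now average $L$ over permutations of such variables and over sign changes of irrelevant variables. □

**2.2. Mathematical tools.** We use the following standard results; see [7, 13] where no other source is given.

- *Hoeffding.* For independent $\pm1$ bits with means $m_i$, we have $\mathbf E[e^{u\cdot(x-m)}]\le e^{\|u\|^2/2}$. For uniform bits, $t\ge 0$ and $u\neq0$, we have $\mathbf{Pr}[u\cdot x\ge t\|u\|]\le e^{-t^2/2}$.
- *Paley–Zygmund.* $\mathbf{Pr}[u\cdot x\ge\|u\|/2]\ge3/32$. Hence $\mathbf E|y+u\cdot x|\ge c\|u\|$ for all $y$.
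- *Berry–Esseen.* Suppose a sum of independent variables, each at most 2 in magnitude, has variance $s^2$. Its distribution function is within $C/s$ of that of the Gaussian with the same mean and variance. In particular, unit intervals have probability at most $C/s$.
- *Erdős* [6]. If $k$ weights have magnitude at least $W>0$, then $\mathbf{Pr}[|w\cdot x-y|\le\ell]\le C(1+\ell/W)/\sqrt k$.
- *Halász* [8]. If $d$ weights are pairwise at least $\ell>0$ apart, then $\mathbf{Pr}[|w\cdot x-y|\le\ell]\le Cd^{-3/2}$.
- *Level-1 inequality.* If $|g|\le2$ and $\mathbf E|g|\le A$, then $(\sum_{i\ge1}\widehat g(i)^2)^{1/2}\le CA\sqrt{\ln(2+1/A)}$.

THEOREM 2.2 (Keller–Klein [9, Theorem 1.4]). *Let $\|w\|_\infty=1$, $\|w\|=\sigma$, and $p=\mathbf{Pr}[w\cdot x>b]\in(0,1/2]$. The largest influence of this halfspace is at least $c\,p\min\{1,\sqrt{\ln(1/p)}/\sigma\}$.*

For smoothing we use a random variable $\zeta$, independent of everything else, with density $\omega(y)$ proportional to $(\sin(y/12)/y)^6$. Its characteristic function vanishes outside $[-1/2,1/2]$. The density is even, is at least $c$ on $[-1,1]$, and is at most $C(1+|y|)^{-6}$. In particular $\mathbf E|\zeta|^3<\infty$.

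## 3. First obstruction: Chow Parameters exaggerate tie-breaking weights.

This section proves part (i) of the Main Theorem.

**3.1. The construction.** Let $K$ be a large absolute constant, and set
$$M=10d,\qquad r=\lceil Kk/d\rceil,\qquad N=Mr.$$
Thus $N\asymp k$. There are $N$ pairs of variables $(x_e,y_e)$, divided into classes $1,\dots,M$ of $r$ pairs each. Let $a(e)$ be the class of pair $e$, and put
$$s_e=\frac{x_e+y_e}2,\qquad u_e=\frac{x_e-y_e}2,\qquad S=\sum_ea(e)s_e,\qquad U=\sum_eu_e .$$
Given all the $s_e$, the $u_e$ with $s_e=0$ are independent uniform signs, and the others vanish. Define
$$f=\mathrm{sgn}\Big(S+\frac{U+1/2}{2N}\Big).$$
So $f$ follows the integer $S$ and uses $U$ only when $S=0$.

Let $\pi_0=\mathbf{Pr}[S=0]$. Any partial sum $S'$ of $S$ is distributed as a difference of two independent identically distributed variables. By Cauchy–Schwarz, $0$ is a most likely value of $S'$. Deleting independent summands cannot decrease the largest atom. These observations and Chebyshev's inequality give
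$$\mathbf{Pr}[S=j]\le\pi_0\le\mathbf{Pr}[S'=0]\quad\text{for all }j,\qquad \pi_0\ge\frac c{M\sqrt N}.\tag{3.1}$$

Write $\alpha_a^+$ and $\alpha_a^-$ for the Chow Parameters of $x_e$ and $y_e$ in class $a$. By Fact 2.1, $\alpha_1^-\le\alpha_1^+\le\alpha_2^-\le\cdots\le\alpha_M^+$.

LEMMA 3.1. *We have $\alpha_a^+-\alpha_a^-\ge\pi_0/(2\sqrt N)$ and $\alpha_{a+1}^+-\alpha_a^-\le8\pi_0$.*

*Proof.* Let $S',U'$ omit one pair of class $a$. By (2.1), the first difference equals $\mathbf{Pr}[S'=0,\ U'\in\{-1,0\}]$. Given the $s$-values, $U'$ is a sum of fewer than $N$ signs. It therefore lies in $\{-1,0\}$ with probability at least $1/(2\sqrt N)$. Now use (3.1).

For the second difference, the two settings in (2.1) give values of $S$ that differ by 1. They can give different values of $f$ only if the first has $S\in\{0,1\}$. Fixing two bits multiplies probabilities by at most 4, so this event has probability at most $8\pi_0$. □

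**3.2. A rule with few pieces cannot undo the exaggeration.** Fix $H$ with $|H|\le k$, a $d$-piece rule $\psi$, and any head weights and threshold. Call a pair *free* if neither of its variables is in $H$. A free pair of class $a$ contributes $p_as_e+q_au_e$ to the approximator's affine form, where
$$p_a=\psi(\alpha_a^+)+\psi(\alpha_a^-),\qquad q_a=\psi(\alpha_a^+)-\psi(\alpha_a^-).$$

Call $a<M$ *good* if classes $a$ and $a+1$ each contain at least $r/2$ free pairs, and $[\alpha_a^-,\alpha_{a+1}^+]$ lies in one piece of $\psi$. At most $2k/r\le d$ classes have too few free pairs. The ordered list of Chow Parameters changes piece at most $d-1$ times. Each such class or change spoils at most two values of $a$, so at least $M/2$ values are good.

LEMMA 3.2. *If $a$ is good, then $|p_{a+1}-p_a|\le32\sqrt N\max\{|q_a|,|q_{a+1}|\}$.*

*Proof.* On one piece, the slope of a chord of $\psi$ is monotone in each endpoint. So the slopes over $[\alpha_a^-,\alpha_{a+1}^-]$ and $[\alpha_a^+,\alpha_{a+1}^+]$ lie between the slopes over $[\alpha_a^-,\alpha_a^+]$ and $[\alpha_{a+1}^-,\alpha_{a+1}^+]$. By Lemma 3.1 they have magnitude at most $2\sqrt N\max\{|q_a|,|q_{a+1}|\}/\pi_0$. Each of the first two intervals has length at most $8\pi_0$. □

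**3.3. Producing errors.** Let $\Gamma$ be the minimum of $|p_{a+1}-p_a|$ over good $a$, attained at $a^*$. Fix free pairs $e,e'$ in classes $a^*,a^*+1$.

By Lemma 3.2, at least $M/4$ classes have both $|q_a|\ge\Gamma/(32\sqrt N)$ and at least $r/2$ free pairs. Let $P$ be the set of free pairs in these classes other than $e,e'$. Then $|P|\ge N/8-2\ge N/9$.

Draw all pairs except $e,e'$, and let $S'$ be their contribution to $S$. Let $\mathcal G$ be the event that $S'=0$ and at least $N/20$ pairs of $P$ have $s$-value zero. This event depends only on the $s$-values. Since $\pi_0\ge cN^{-3/2}$ and $K$ is large,
$$\mathbf{Pr}[\mathcal G]\ge\pi_0-e^{-cN}\ge\pi_0/2 .$$

Consider the two completions $(s_e,s_{e'})=(-1,1)$ and $(1,-1)$. Each has conditional probability $1/16$. On $\mathcal G$ they have $S=1$ and $S=-1$, so $f$ gives them opposite labels.

The approximator's form takes the values $V\pm(p_{a^*+1}-p_{a^*})$ on them, where $V$ collects the constant term and the other pairs. If $\Gamma=0$ or $|V|>\Gamma$, it gives them the same label and errs on one.

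Suppose $\Gamma>0$. Condition on $s$-values in $\mathcal G$ and on the $u$-values outside $P$. Then $V$ is a constant $V_0$ plus at least $N/20$ independent signed terms, each of magnitude at least $\Gamma/(32\sqrt N)$. Split these terms into $J=2^{18}$ groups of size at least $N/(40J)$.

By Paley–Zygmund, with probability at least $(3/32)^J$ every group sum has the sign of $V_0$ and magnitude at least $\Gamma/(64\sqrt{40J})$. In that case $|V|\ge\Gamma\sqrt{J/40}/64>\Gamma$.

The error is therefore at least $(3/32)^J\pi_0/32\ge c/(d\sqrt k)$. □

## 4. Proof of the main theorem.

It remains to prove part (ii). Put $\Lambda=C_0\ln(3k)$ for a sufficiently large constant $C_0$. Constants written $c,C$ in the proof below do not depend on $C_0$. In this section, $A\lesssim B$ means $A\le\Lambda^{O(1)}B$. Set
$$\epsilon=\sqrt\Lambda/(d\sqrt k)\ \ge\ k^{-3/2}.$$

PROPOSITION 4.1. *Let $1\le d\le k$. Every threshold function $f$ has a head $H$ of size at most $k+d\Lambda$ and a piecewise affine $d$-piece rule $\psi$ with $\mathrm{err}_\psi(f,H)\lesssim\epsilon$.*

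Part (ii) is trivial for bounded $k$. For large $k$ it follows by applying the proposition with $k'=\lfloor k/2\rfloor$ and $d'=\min\{d,\lfloor k'/\Lambda\rfloor\}$. The rest of this section proves the proposition.

**4.1. Partitioning the weights into clusters.** Take $f=\mathrm{sgn}(L)$ as in Fact 2.1. Put the $k$ weights of largest magnitude in $H$. If the other weights take at most $d$ values, a step function represents $f$ exactly.

Otherwise, let $\ell_0>0$ be the largest number such that some $d+1$ of them are pairwise at least $\ell_0$ apart. Covering greedily from the left places all of them in at most $d$ disjoint closed intervals of length $\ell_0$. We call the corresponding index sets *clusters*. By Fact 2.1, the Chow Parameters of different clusters occupy disjoint intervals. So we may define $\psi$ separately for each cluster.

Let $W$ be the largest magnitude of a weight outside $H$, so that $\ell_0\le2W$. The $d+1$ separated terms sum to at most $W\sqrt{(d+1)\Lambda}$ in magnitude, except with probability $k^{-2}$. Fix all other variables outside $H$. Apply Erdős's inequality to the head, and then Halász's to the separated terms. For every $y$ this gives
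$$\mathbf{Pr}[|L-y|\le\ell_0]\le k^{-2}+C\sqrt{d\Lambda/k}\cdot d^{-3/2}\le C\epsilon.\tag{4.1}$$

Move every cluster with fewer than $\Lambda$ indices into $H$. For $i$ in a remaining cluster $I$, put $r_i=w_i-\bar w_I$, where $\bar w_I$ is the mean weight of $I$. Rescale $L$ so that $\max\{\ell_0,\|r\|/k^2\}=1$. Write $\sigma=\|r\|\le k^2$.

There is a matching $\mathcal M$, each pair of which lies inside a cluster, with
$$\sigma^2\le\sum_{\{i,j\}\in\mathcal M}(w_i-w_j)^2\le2\sigma^2 .\tag{4.2}$$
The upper bound holds for every such matching. The lower bound holds in expectation for a uniformly random maximal matching in each cluster.

Let $V$ be $L$ with at most three of its variable terms deleted. Write $\rho_V(y)=\mathbf E[\omega(y-V)]$ for the density of $V+\zeta$. The inequality $|\cos s\cos t|\le(1+|\cos(s-t)|)/2$, applied along $\mathcal M$, bounds its Fourier transform:
$$\big|\mathbf E[e^{\mathrm i\xi(V+\zeta)}]\big|\le Ce^{-c\sigma^2\xi^2}\qquad\text{for all }\xi.\tag{4.3}$$

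We also have
$$\rho_V\le C\epsilon,\qquad \mathbf{Pr}[|L-y|\le1]\le C\epsilon\quad\text{for all }y.\tag{4.4}$$
If $\ell_0=1$, this follows from (4.1) and the decay of $\omega$, since deleting a term at most doubles the largest probability of an interval of given length. Otherwise $\sigma=k^2$, and Fourier inversion in (4.3) gives $\rho_V\le C/k^2$. Then use $\omega\ge c$ on $[-1,1]$.

Define the *step rule* to give weight $\bar w_I$ to every variable of $I$. It changes $L$ by $r\cdot x$, which is at most $\sigma\sqrt\Lambda$ in magnitude except with probability $k^{-2}$. If $\sigma\le\Lambda^4$, its error is $\lesssim\epsilon$ by (4.4). From now on we assume $\sigma>\Lambda^4$.

**4.2. The Chow Parameters are nearly affine on each cluster.**

LEMMA 4.2. *Each function $\sqrt{\rho_V}$ is $\mu$-Lipschitz, where $\mu=C\sqrt{\epsilon\Lambda}/\sigma\ge k^{-3}$.*

*Proof.* Fix a Schwartz function $G$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $B=\sqrt\Lambda/\sigma$ and $G_B(y)=BG(By)$. By (4.4), $|(\rho_V*G_B)''|\le C\epsilon B^2$. By (4.3),
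$$|(\rho_V-\rho_V*G_B)''|\le C\int_{|\xi|\ge B}\xi^2e^{-c\sigma^2\xi^2}\,d\xi\le Ce^{-c\Lambda}\sigma^{-3}\le C\epsilon B^2 .$$
A nonnegative function with $|\rho''|\le A$ satisfies $(\rho')^2\le2A\rho$, because $\rho(y)+h\rho'(y)+Ah^2/2\ge0$ for all $h$. This is Glaeser's inequality. It makes $\sqrt\rho$ Lipschitz with constant $\sqrt{A/2}$. □

Put $a=\sqrt{\rho_L(0)}\le C\sqrt\epsilon$. For $y\ge1$ the lemma gives
$$\mathbf{Pr}[|L|\le y]\le C\,\mathbf{Pr}[|L+\zeta|\le y+1]\le Cy(a+\mu y)^2.\tag{4.5}$$

Call $x$ *balanced* if, in each remaining cluster, the fraction of $+1$ bits lies in $[1/4,3/4]$. This fails with probability at most $2de^{-\Lambda/8}\le k^{-6}$. Let $\gamma^\circ$ be the vector of tail Chow Parameters with each cluster's mean subtracted.

LEMMA 4.3. *There are numbers $a_I\ge0$ with $a/2-C\mu\le a_I\le2a$ such that*
$$\|\gamma^\circ-Dr\|\lesssim\sqrt\epsilon\,(a+\mu),$$
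*where $D$ multiplies the coordinates in cluster $I$ by $2a_I^2$.*

*Proof.* Let $g(x)=\mathbf E_\zeta[\mathrm{sgn}(L(x)+\zeta)]$. By (4.5),
$$\mathbf E|f-g|\le2\,\mathbf{Pr}[|L|\le|\zeta|]\le C(a+\mu)^2 .$$
By the level-1 inequality and $\mu\ge k^{-3}$, the degree-1 coefficient vectors of $f$ and $g$ are at distance $\lesssim(a+\mu)^2$.

For distinct $i,j\in I$, let $\rho_{ij}$ be the density of $L-w_ix_i-w_jx_j+\zeta$. By (2.1),
$$\widehat g(i)-\widehat g(j)=\int_{-(w_i-w_j)}^{w_i-w_j}\rho_{ij}(y)\,dy.\tag{4.6}$$

We compare these densities for different pairs. If $V$ omits three distinct indices $i,j,j'\in I$, then
$$\rho_{ij}(y)=\tfrac12\sum_\pm\rho_V(y\pm w_{j'}),\qquad \rho_{ij'}(y)=\tfrac12\sum_\pm\rho_V(y\pm w_j).$$
Since $|w_j-w_{j'}|\le1$, Lemma 4.2 and the triangle inequality in $\mathbb R^2$ show that the square roots of these two numbers differ by at most $\mu$. Any two pairs in $I$ are linked by at most two such steps.

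Define $a_I^2$ to be the average of $\rho_{ij}(w_i-w_j)$ over ordered pairs of distinct indices in $I$. It follows that
$$\sqrt{\rho_{ij}(y)}=a_I+O(\mu)\qquad\text{for all distinct }i,j\in I\text{ and }|y|\le1.\tag{4.7}$$

Let $\phi_I(x)$ be the fraction of pairs in $I$ on which $x$ has unequal bits. Then $a_I^2=2\mathbf E[\omega(L)\phi_I]$, while $a^2=\mathbf E[\omega(L)]$. Balanced inputs have $\phi_I\ge3/8$. Hence $\frac34(a^2-C\mu^2)\le a_I^2\le2a^2$, which gives the bounds on $a_I$.

Substitute (4.7) into (4.6) and average over $j\in I$. The centered coefficient of $g$ at $i$ equals
$$2a_I^2r_i+O(\mu(a+\mu))\cdot\mathrm{avg}_{j\in I}|r_i-r_j| .$$
The error terms form a vector of norm $O(\mu(a+\mu)\sigma)$. Both $\mu\sigma$ and $a+\mu$ are $\lesssim\sqrt\epsilon$, so the lemma follows. □

**4.3. Choosing the rule.**

**Case 1: $a^2\ge\epsilon/\sigma$.** Here $\mu/a\le C\sqrt{\Lambda/\sigma}$ is small, so every $a_I\ge a/4$. Give $i\in I$ the weight $\bar w_I+\gamma^\circ_i/(2a_I^2)$. On each cluster this is an affine function of $\widehat f(i)$.

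By Lemma 4.3, the weights change by a vector $z$ with $\|z\|\lesssim\sqrt\epsilon/a$. Put $y=1+\sqrt\Lambda\|z\|\lesssim\sqrt\epsilon/a$. By Hoeffding and (4.5), the error is at most
$$k^{-2}+Cy(a+\mu y)^2\ \lesssim\ \epsilon+a\sqrt\epsilon+\frac\epsilon{\sigma^2}\Big(\frac{\epsilon}{a^2}\Big)^{3/2}\ \lesssim\ \epsilon .$$

**Case 2: $a^2<\epsilon/\sigma$.** Now Lemma 4.3 gives $\|\gamma^\circ\|\lesssim\epsilon$. We show that the step rule works, adapting the first-moment argument of [14, Lemma 2.4].

Write $L=\bar L+X$ with $X=r\cdot x$. Condition on the head bits and the sum of the bits in each cluster, and denote conditional expectation by $\mathbf E'$. Then $\bar L$ is fixed and $\mathbf E'[X]=0$. Let $q$ be the conditional error of $\mathrm{sgn}(\bar L)$. If $\bar L<0$, the error event is $X>|\bar L|$, and so
$$\mathbf E'[fX]=2\,\mathbf E'[X\mathbf 1_{X>|\bar L|}]\ge2q\,\mathbf E'[\max(X,0)]=q\,\mathbf E'|X| .$$
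The same bound holds for $\bar L\ge0$, by considering $-X$.

Suppose the cluster sums are balanced. Let $\Sigma$ be the part of the sum in (4.2) coming from pairs with $x_i\ne x_j$. Then $\mathbf E'[\Sigma]\ge3\sigma^2/8$ and $\Sigma\le2\sigma^2$. Given all pair sums and unmatched bits, the orientations of these pairs are independent uniform signs. Hence $\mathbf E'|X|\ge c\,\mathbf E'\sqrt\Sigma\ge c\sigma$.

Averaging over the conditioning,
$$c\sigma\,\mathbf E[q\mathbf 1_{\text{balanced}}]\le\mathbf E[fX]=\gamma^\circ\cdot r\le\sigma\|\gamma^\circ\| .$$
So the error is at most $k^{-6}+C\|\gamma^\circ\|\lesssim\epsilon$. This completes the proof of Proposition 4.1 and of the Main Theorem. □

## 5. Threshold functions under an exponential tilt.

Theorems 1.4 and 1.5 need estimates that stay accurate for very biased functions.

**5.1. Local estimates.** Fix a large constant $\sigma_0$ and a small constant $c_0\le1/4$. Throughout this section,
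$$\|w\|_\infty=1,\qquad\sigma=\|w\|\ge\sigma_0,\qquad0\le b\le c_0\sigma^2,\qquad t=b/\sigma,\qquad Y=w\cdot x-b .$$
Choose $\lambda\ge0$ so that the numbers $m_i=\tanh(\lambda w_i)$ satisfy $w\cdot m=b$. On $[0,1]$ we have $y/2\le\tanh y\le y$ and $y-\tanh y\le y^3/3$. Therefore
$$t\le\lambda\sigma\le2t,\qquad\lambda\le1/2,\qquad\|m-\lambda w\|\le\lambda^3\sigma/3.\tag{5.1}$$

Let $\mathbf E_\lambda$ refer to independent bits with means $m_i$. Under this measure $Y$ has mean zero and variance $\asymp\sigma^2$. With $Q=Q_b=\mathbf E[e^{\lambda Y}]$, every function $g$ satisfies
$$\mathbf E[g]=Q\,\mathbf E_\lambda[g\,e^{-\lambda Y}].\tag{5.2}$$

LEMMA 5.1. *Let $U=u\cdot(x-m)$ with $\|u\|\le1$.*

*(a) For every unit interval $I$, $\mathbf E_\lambda[e^{2|U|}\mathbf 1_{Y\in I}]\le C/\sigma$.*

*(b) For every $y$, $|\mathbf E_\lambda[U\mathbf 1_{Y>y}]|\le C(1+|\mathbf E_\lambda[UY]|)/\sigma$.*

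*Proof.* (a) Reweighting by $e^{\pm2U}$ gives a product measure with means $\tanh(\lambda w_i\pm2u_i)$. Its normalizing constant is at most $e^2$ by Hoeffding. Under it $Y$ has variance at least $c\sigma^2$, so Berry–Esseen applies.

(b) Replacing $Y$ by $Y+\zeta$ in the indicator changes the expectation by at most $\mathbf E_\lambda[|U|\mathbf 1_{|Y-y|\le|\zeta|}]$. This is at most $C/\sigma$ by (a).

The signed measure $\nu(A)=\mathbf E_\lambda[U\mathbf 1_{Y+\zeta\in A}]$ has Fourier transform
$$\widehat\nu(\xi)=\mathbf E[e^{\mathrm i\xi\zeta}]\ \mathbf E_\lambda[e^{\mathrm i\xi Y}]\ \sum_ju_j\big(\tanh((\lambda+\mathrm i\xi)w_j)-m_j\big).$$
It vanishes unless $|\xi|\le1/2$. In that range $|\mathbf E_\lambda[e^{\mathrm i\xi Y}]|\le e^{-c\sigma^2\xi^2}$. By Taylor's theorem and $\sum_j|u_j|w_j^2\le\sigma$, the sum equals $\mathrm i\xi\,\mathbf E_\lambda[UY]+O(\xi^2\sigma)$. Fourier inversion bounds $|\nu((y,\infty))|$ by $\int|\widehat\nu(\xi)|\,d\xi/|\xi|$, which gives the claim. □

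Summing (a) over unit intervals gives, for $\lambda>0$,
$$\mathbf E_\lambda[e^{2|U|}e^{-\lambda Y}\mathbf 1_{Y\ge0}]\le C/(\lambda\sigma).\tag{5.3}$$

**5.2. The direction of the Chow vector.** Let $f_b$ equal $1$ when $Y>0$ and $-1$ otherwise. Put $p_b=\mathbf{Pr}[Y>0]$ and $\beta_b=\mathbf E[f_b(x)x]$. A superscript $\perp$ denotes the component orthogonal to $w$.

LEMMA 5.2. *We have:*

*(a) $p_b\asymp Q/(1+t)$;*

*(b) $\beta_b\cdot w\ge c\sigma Q$;*

*(c) $\|\beta_b\|_\infty\asymp Q/\sigma$;*

*(d) $\|\beta_b^\perp\|\le C(1+t^2/\sigma)\,Q/\sigma$.*

*Proof.* (a) The upper bound follows from (5.2), (5.3) and $p_b\le Q$. For the lower bound let $h=\sigma/(1+t)$. Then $\lambda h\le2$, and $h$ exceeds a large constant by the choice of $\sigma_0$ and $c_0$. Berry–Esseen gives $\mathbf{Pr}_\lambda[0<Y\le h]\ge ch/\sigma$. Now use (5.2).

(b) We have $\beta_b\cdot w=2p_b\,\mathbf E[w\cdot x\mid w\cdot x>b]$. The conditional mean is at least $b$. It is also at least $\mathbf E[w\cdot x\mid w\cdot x>0]\ge c\sigma$. Apply (a).

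(c) A variable can be pivotal only if $|Y|\le2$. This has probability at most $CQ/\sigma$ by (5.2) and Lemma 5.1(a). For the lower bound, combine (a) and Theorem 2.2 with $\ln(1/p_b)\ge\max\{\ln2,t^2/2\}$.

(d) For any unit vector $u$, with $U=u\cdot(x-m)$,
$$\beta_b\cdot u=2p_b\,(u\cdot m)+2Q\,\mathbf E_\lambda[Ue^{-\lambda Y}\mathbf 1_{Y>0}].\tag{5.4}$$
Take $u\perp w$. By (5.1) and (a), the first term is $O(Q\lambda^2)$. For the second, write
$$e^{-\lambda Y}\mathbf 1_{Y>0}=\mathbf 1_{Y>0}-\int_0^\infty\lambda e^{-\lambda y}\mathbf 1_{Y>y}\,dy .$$
We have $|\mathbf E_\lambda[UY]|=|\sum_iu_iw_im_i^2|\le\lambda^2\sigma$. So Lemma 5.1(b) bounds the second term by $CQ(1/\sigma+\lambda^2)$. Finally, $\lambda^2\le4t^2/\sigma^2$. □

**5.3. The cost of perturbing the weights.** Changing the weights can greatly increase the probability of a rare outcome. We prevent this by moving the threshold slightly outward.

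LEMMA 5.3. *Let $z\perp w$ and $\|z\|\le Z$, where $1+t^2/\sigma\le Z\le\sigma/3$. Put $\kappa=6Z^2/\sigma^2$ and $Y'=(w+z)\cdot x-(1+\kappa)b$. Then $\mathbf{Pr}[YY'\le0]\le CQZ/\sigma$.*

*Proof.* By (5.1), $|z\cdot m|\le Z\lambda^3\sigma/3\le\frac43\lambda Z^2$ and $3\lambda Z^2\le\kappa b\le6\lambda Z^2$. So, with $U=(z/Z)\cdot(x-m)$,
$$Y'-Y=ZU-h\qquad\text{for a constant }h\in[\lambda Z^2,8\lambda Z^2].$$

**Case 1: $\lambda Z\le1$.** If $YY'\le0$, then $|Y|\le Z(|U|+8)$. On this event
$$e^{-\lambda Y}\le e^{|Y|/Z}\le e^{16+2|U|-|Y|/Z}.$$
Apply (5.2) and sum Lemma 5.1(a) over unit intervals to obtain $CQZ/\sigma$.

**Case 2: $\lambda Z>1$.** It suffices to bound $\mathbf{Pr}[Y\ge0]$ and $\mathbf{Pr}[Y'\ge0]$ by $CQ/(\lambda\sigma)$. The first bound follows from (5.3). For the second, Hoeffding gives
$$\mathbf E[e^{\lambda Y'}]=Q\,\mathbf E_\lambda[e^{\lambda(ZU-h)}]\le Qe^{\lambda^2Z^2/2-\lambda h}\le Q .$$
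Reweight the uniform measure by $e^{\lambda Y'}$. The coordinates with $|z_i|\le|w_i|/2$ satisfy $\sum w_i^2\ge\sigma^2-4Z^2\ge\sigma^2/2$. Their new weights are at most $3/2$ in magnitude, and their means are bounded away from $\pm1$.

Condition on the other coordinates and apply Berry–Esseen. Under the reweighted measure, $Y'$ lies in any unit interval with probability at most $C/\sigma$. Summing as in (5.3) finishes the proof. □

## 6. Second obstruction: a distant threshold flattens the Chow Parameters.

We now construct the examples for Theorem 1.5.

**6.1. An example with error $\Omega(\tau\log^{1/2}(1/\tau))$.** Let $n$ be large and odd. The head consists of a bit $s$ and $2n$ bits with sum $R$. The tail consists of two blocks of $n$ bits, with sums $X$ and $X'$. Define
$$f=\mathrm{sgn}\Big(X+\frac{X'}{2n}+2nR-\frac{1+s}2\Big(n+\frac12-\frac1{2n}\Big)-\frac{1-s}2\cdot4n^2\Big).$$
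Only two kinds of head assignment leave a nonconstant function of the tail:

- If $s=1$ and $R=0$, the restriction is the AND of all $2n$ tail bits. This has probability $\asymp n^{-1/2}$.
- If $s=-1$ and $R=2n$, the restriction is $\mathrm{sgn}(X)$. This has probability $4^{-n}/2$.

The Chow Parameters of the AND all equal $2\cdot4^{-n}$. Those of $\mathrm{sgn}(X)$ are $\asymp n^{-1/2}$ on the first block and zero on the second. Hence every tail Chow Parameter of $f$ is $\asymp4^{-n}/\sqrt n$.

On the second kind of assignment, any approximator therefore equals $\mathrm{sgn}(X+\rho X'-v)$ with $\rho\asymp1$. If $v\ge0$, it errs whenever $0<X<\rho\sqrt n/2$ and $X'\le-\sqrt n/2$. This event has probability at least $c$. If $v<0$, use the reflected event. Thus $\mathrm{err}(f,H)\ge c4^{-n}$.

Given small $\tau$, take the least odd $n$ with $C4^{-n}/\sqrt n\le\tau$, where $C$ is the constant bounding the tail influences. Then $4^{-n}\asymp\tau\sqrt{\ln(1/\tau)}$. Each head variable has influence at least $c/\sqrt n>\tau$, so $H$ is exactly the set of variables of influence above $\tau$. □

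**6.2. An example with no head and error $\Omega(\tau\log^{1/4}(1/\tau))$.** Take $n$ weights equal to $1/2$ and $n$ weights equal to $1$. Let $\lambda=Kn^{-1/6}$, where $K$ is a large constant and $n$ is large in terms of $K$. Put $b=\sum_iw_i\tanh(\lambda w_i)$, and let $f=f_b$ as in Section 5.

By (5.3), (5.4) and Lemma 5.2(a), we have $\|\beta_b/(2p_b)-m\|\le C$, with $C$ independent of $K$. The vector $\beta_b/(2p_b)$ is constant on each block, so its two values are
$$g_1=\tanh(\lambda/2)+O(n^{-1/2}),\qquad g_2=\tanh\lambda+O(n^{-1/2}).$$
Since $2\tanh(\lambda/2)-\tanh\lambda=\lambda^3/4+O(\lambda^5)$, we get
$$0<g_1\le\lambda,\qquad 2g_1-g_2\ge K^3/(5\sqrt n).$$

Let $i$ and $j$ count the $+1$ bits in the two blocks. Then $Y=i+2j-3n/2-b$. Any approximator is a nondecreasing function of $g_1i+g_2j$. With $h=\lceil\sqrt n\rceil$ and $\ell=\lfloor1/\lambda\rfloor$, consider the translation
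$$(i,j)\mapsto(i+2h-\ell,\ j-h).$$
It lowers $Y$ by $\ell$, but raises $g_1i+g_2j$ by at least $K^3/5-1>0$.

Apply it to the integer points with $0<Y\le\ell$ and $|j-\mathbf E_\lambda j|\le h$. There are at least $2h\ell$ of them. Each has $f=1$ and its image has $f=-1$, so the approximator errs on the point or on its image.

All these points and images lie within $O(\sqrt n)$ of the tilted mean. By the local limit theorem for binomials, each has tilted probability at least $c/n$. They also have $|\lambda Y|\le1$, so by (5.2) each has uniform probability at least $cQ/n$. Therefore
$$\mathrm{err}(f,\emptyset)\ge c\,\ell\,Q/\sqrt n .$$

By Lemma 5.2(c), all influences are at most $\tau_n=CQ/\sqrt n$. Moreover,
$$\ln(1/Q)=nI(\lambda),\qquad I(\lambda)=\sum_{a\in\{1/2,1\}}\big(a\lambda\tanh(a\lambda)-\ln\cosh(a\lambda)\big),$$
where $I(\lambda)\asymp\lambda^2$ and $I'(\lambda)=O(\lambda)$. With $K$ now fixed, $\ln(1/\tau_n)\asymp n^{2/3}$, and this quantity changes by $O(1)$ when $n$ increases by 1.

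For small $\tau$ we can therefore choose $n$ with $c\tau\le\tau_n\le\tau$. Then $\ell\asymp n^{1/6}\asymp\ln^{1/4}(1/\tau)$, as required. □

## 7. Proofs of Theorems 1.4 and 1.5.

The remaining upper bounds all follow from one estimate. Fix $H$, and write $f=\mathrm{sgn}(w\cdot x_T-b)$, where $b$ is an affine function of the head bits. After a small change to the constant term, neither $b$ nor $w\cdot x_T-b$ ever vanishes.

Scaling up the head weights and the threshold shows that $\mathrm{sgn}(-b)$ is an admissible approximator for any tail weights. So we may assume $w\ne0$. Normalize $\|w\|_\infty=1$, and put
$$\sigma=\|w\|,\qquad\gamma=(\widehat f(i))_{i\in T},\qquad\theta=\|\gamma\|_\infty .$$

PROPOSITION 7.1. *Suppose $\|\alpha-\gamma\|\le\delta$.*

*(a) We always have $\mathrm{err}(f,H,\alpha)\le\mathrm{dist}(f,\mathrm{sgn}(-b))\le C\sigma\theta$.*

*(b) If $\sigma\ge\sigma_0$ and $0<R\le c_0\sigma$, then*
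$$\mathrm{err}(f,H,\alpha)\le C\big(\theta(1+R^2/\sigma)+\delta+\eta\big),\qquad\text{where }\ \eta=\mathbf E\big[e^{-b^2/(4\sigma^2)}\mathbf 1_{|b|>R\sigma}\big].$$

*Proof.* The definitions of $p_b$ and $\beta_b$ make sense for all $b\ge0$ and all $\sigma$. Using the symmetry $x_T\mapsto-x_T$, extend $p_b,\beta_b,Q_b$ to negative $b$ as even functions. Then
$$\gamma=\mathbf E[\beta_b],\qquad\theta=\mathbf E\|\beta_b\|_\infty,\qquad\mathrm{dist}(f,\mathrm{sgn}(-b))=\mathbf E[p_b].$$
The middle identity holds because a fixed coordinate of largest weight maximizes $|\beta_b(i)|$ for every $b$, always with the same sign. Theorem 2.2 gives $p_b\le C\sigma\|\beta_b\|_\infty$, which proves (a).

For (b), put
$$\bar Q=\mathbf E[Q_b\mathbf 1_{|b|\le R\sigma}],\qquad A=(1+R^2/\sigma)\,\bar Q/\sigma+\delta+\eta .$$
Lemma 5.2(c) gives $\bar Q/\sigma\le C\theta$, so it suffices to prove that the error is $O(A)$.

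Every $b$ satisfies $\beta_b\cdot w\ge0$. By Parseval and Hoeffding, it also satisfies $\|\beta_b\|\le2\sqrt{p_b}\le2e^{-b^2/(4\sigma^2)}$. With Lemma 5.2(b) and (d), this gives
$$\alpha\cdot w/\sigma\ge c\bar Q-\delta,\qquad\|\alpha^\perp\|\le CA .$$

Let $c_1$ be a sufficiently small constant. If $A\ge c_1\bar Q$, then $\mathbf E[p_b]\le\bar Q+\eta=O(A)$ and we are done.

Otherwise $\alpha$ is a positive multiple of $w+z$, where $z\perp w$ and $\|z\|\le Z:=C_1\sigma A/\bar Q$. Here $C_1\ge1$ is a constant independent of $c_1$. Thus $1+R^2/\sigma\le Z\le\sigma/3$. With $\kappa=6Z^2/\sigma^2$, the function
$$\mathrm{sgn}\big((w+z)\cdot x_T-(1+\kappa)b\big)$$
is an admissible approximator.

By Lemma 5.3, head assignments with $|b|\le R\sigma$ contribute error at most $C\bar QZ/\sigma=O(A)$. For the other assignments, note that $\|w+z\|\le(1+\kappa)\sigma$. By Hoeffding, $f$ and the approximator each differ from $\mathrm{sgn}(-b)$ with conditional probability at most $e^{-b^2/(2\sigma^2)}$. These assignments contribute at most $2\eta$. □

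We take $\delta=0$ below. For general $\delta$, the same arguments add $C\delta$, as claimed in Section 1.3.

*Proof.* (Theorem 1.4.) Negate variables so that all Chow Parameters are nonnegative, and use the representation from Fact 2.1. After normalization every head weight is at least 1. By Parseval, $\theta\le1/\sqrt k$.

If $\sigma<\max\{\sigma_0,c_0^{-2}\}$, apply Proposition 7.1(a). Otherwise apply (b) with $R=\sqrt\sigma$. By Erdős's inequality, $b$ lies in any interval of length $\sigma$ with probability at most $C\sigma/\sqrt k$. Hence
$$\eta\le\frac{C\sigma}{\sqrt k}\sum_{j\ge0}e^{-(R+j)^2/4}\le\frac{C\sigma e^{-\sigma/4}}{\sqrt k}\le\frac C{\sqrt k}.\qquad\square$$

*Proof.* (Theorem 1.5.) The examples are in Section 6. For the upper bounds, put $\Lambda=\ln(1/\tau)$ and $R=2\sqrt\Lambda$, so that $\theta,\eta\le\tau$. Let $C_2$ be a large constant.

(i) If $\sigma\le C_2\sqrt\Lambda$, Proposition 7.1(a) gives error $O(\tau\sqrt\Lambda)$. Otherwise (b) applies and gives $O(\tau(1+\Lambda/\sigma))=O(\tau\sqrt\Lambda)$.

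(ii) If $\sigma>C_2\Lambda^{3/4}$, then (b) gives $O(\tau\Lambda^{1/4})$. Otherwise use the constant approximator, whose error is $p=p_b\le1/2$. We may assume $p>0$. By (a), $p=O(\tau\Lambda^{3/4})$, so $\ln(1/p)\ge c\Lambda$. Theorem 2.2 now gives
$$\tau\ge c\,p\min\{1,\sqrt\Lambda/\sigma\}\ge c\,p\,\Lambda^{-1/4},$$
and hence $p=O(\tau\Lambda^{1/4})$. □
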